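# A short min-max proof of the spectral inclusion for split Bregman KKT systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Elvetun and Nielsen proved that the preconditioned KKT operators of the split Bregman method, applied to PDE-constrained optimization with total variation regularization, have their spectra in $[-b,-a]\cup[c\alpha,2\alpha]\cup[a,b]$, apart from $O(\ln(\alpha^{-1}))$ eigenvalues. Here $\alpha\in(0,1)$ is the regularization parameter. We give a short proof by evaluating one quadratic form on three subspaces. The only tools are the spectral theorem and the Poincaré inequality. The hypotheses are those of the original theorem: a stable and consistent discretization on a sufficiently fine mesh, no $L^2$-penalty, and a forward operator that does not annihilate constants. The numbers $a,b,c$ are independent of the mesh and of $\alpha$. As in the original theorem, the constants in the logarithmic count may depend on the mesh. We also show that the number of exceptional eigenvalues is at most the number of singular values of the discrete forward operator that exceed $\sqrt\alpha$.

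## 1 Introduction

Our notation is as follows:

- $\Omega$ is a bounded domain on which the Poincaré inequality for functions of mean zero holds, e.g. a Lipschitz domain,
- $V_h\subset H^1(\Omega)$ is the control space of continuous piecewise linear functions, with the $H^1$-norm; it contains the constants,
- $U_h\subset U$ and $Z_h\subset Z$ are the state and observation spaces, which are finite dimensional subspaces of real Hilbert spaces,
- $n=\dim V_h\ge1$ and $m=\dim U_h\ge 1$,
- $\|\cdot\|$ and $(\cdot,\cdot)$ refer to the space containing the arguments, and $\|\nabla v\|$ is the $L^2$-norm of $\nabla v$,
- $C$ is a generic constant, independent of the mesh parameter $h$ and of $\alpha$.

Given data $d_h\in Z_h$ and a weight $\rho$, consider the problem

$$
\min_{(v,u)\in V_h\times U_h}\Big\{\frac{\rho}{2}\|Tu-d_h\|^2+\int_\Omega|\nabla v|\,dx\Big\}
\quad\text{subject to}\quad Au+Bv=0. \tag{1}
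$$

Elvetun and Nielsen [4] solve (1) with the split Bregman method [5], which requires the solution of a KKT system in every iteration. Their main result, [4, Theorem 2], locates the spectrum of that system. Our purpose is to give a simpler proof of this theorem, under the same assumptions.

The proof in [4] establishes coercivity on the kernel of the constraint, by a contradiction argument along a sequence of meshes. It then records an inf-sup condition and appeals to the analysis of Tikhonov regularization by Nielsen and Mardal [10]. One could replace part of this appeal by general eigenvalue bounds for saddle point matrices. The negative eigenvalues are covered by Rusten and Winther [12]. For the positive ones there are the bounds of Gould and Simoncini [7] and of Krendl, Simoncini and Zulehner [9, Theorem 2], which lead to cubic equations, and that of Bradley and Greif [3, Theorem 3], which is derived from a formula for the inverse of an augmented matrix. Each of these bounds on the positive eigenvalues still needs a coercivity estimate as input.

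We use none of these results. Instead, we prescribe the Lagrange multiplier as a linear function of the other unknowns, in two ways. The first choice makes the quadratic form of the KKT operator a sum of squares, and the second makes it minus a square. The two resulting subspaces have complementary dimensions, so they account for all the eigenvalues. A third subspace counts the exceptional ones.

The remaining sections have the following content:

- Sect. 2 describes the KKT system and lists the assumptions.
- Sect. 3 contains the proof, followed by the consequence for the MINRES method.
- Sect. 4 gives an alternative count of the exceptional eigenvalues, which is not needed for the main theorem.
- Sect. 5 summarizes the results.

## 2 The KKT system of the split Bregman algorithm

With splitting parameter $\lambda$, each split Bregman iteration for (1) updates the control by solving

$$
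\min_{(v,u)\in V_h\times U_h}\Big\{\frac12\|Tu-d_h\|^2+\frac\alpha2\|\nabla v-g\|^2\Big\}
\quad\text{subject to}\quad Au+Bv=0,
$$

where $\alpha=\lambda/\rho$ and the vector field $g$ is known from the previous iteration. The optimality conditions form a linear system for $v$, $u$ and a multiplier $w\in U_h$, with operator

$$
\begin{bmatrix}-\alpha\Delta&0&B'\\0&T'T&A'\\B&A&0\end{bmatrix}. \tag{2}
$$

Primes denote dual operators, and $\langle-\Delta v,\phi\rangle=\int_\Omega\nabla v\cdot\nabla\phi\,dx$. The algorithms in [4] also allow an $L^2$-penalty on $v$, but the theorem concerns the case (2), in which it is absent.

The assumptions are those of [4, Theorem 2]. In the first four, *bounded* means bounded uniformly in $h$.

- $\mathcal A\mathbf 1$: $A:U_h\to U_h'$ is linear and bounded.
- $\mathcal A\mathbf 2$: $A$ has a bounded inverse.
- $\mathcal A\mathbf 3$: $B:V_h\to U_h'$ is linear and bounded.
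- $\mathcal A\mathbf 4$: $T:U_h\to Z_h$ is linear and bounded.

The discrete forward operator $K=K_h=-TA^{-1}B$ is therefore bounded as well. Let $\hat K:H^1(\Omega)\to Z$ be the forward operator of the continuous problem.

- $\mathcal A\mathbf 5$: If $v_h\in V_h$ and $v_h\to v$ in $H^1(\Omega)$ as $h\to0$, then $K_hv_h\to\hat Kv$ in $Z$.
- $\mathcal A\mathbf 6$: $\hat K1\neq0$, where $1$ is the constant function.

## 3 Spectrum of the KKT system

Preconditioning (2) with the inverse Riesz maps $R_{V_h}^{-1}$ and $R_{U_h}^{-1}$ gives the self-adjoint operator

$$
\mathcal A_\alpha=\begin{bmatrix}\alpha Q&0&\tilde B^*\\0&T^*T&\tilde A^*\\\tilde B&\tilde A&0\end{bmatrix}
\quad\text{on}\quad X_h=V_h\times U_h\times U_h ,
$$

where $Q=-R_{V_h}^{-1}\Delta$, $\tilde A=R_{U_h}^{-1}A$ and $\tilde B=R_{U_h}^{-1}B$. Riesz maps are isometries, so $\tilde A$, $\tilde A^{-1}$ and $\tilde B$ are bounded. Moreover, $\|Q\|\le1$ and $K=-T\tilde A^{-1}\tilde B$. For $x=(v,u,w)$, with $\|x\|^2=\|v\|^2+\|u\|^2+\|w\|^2$, the quadratic form of $\mathcal A_\alpha$ is

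$$
q_\alpha(x)=(\mathcal A_\alpha x,x)=\alpha\|\nabla v\|^2+\|Tu\|^2+2(\tilde Au+\tilde Bv,w).
$$

Eigenvalues are always counted with multiplicity. We use the min-max principle in the following form, for $\alpha\ge0$ and $t\in\mathbb R$:

> (P) If $q_\alpha(x)\ge t\|x\|^2$ on a subspace $W$, then $\mathcal A_\alpha$ has at least $\dim W$ eigenvalues $\ge t$. The same holds with both inequalities reversed.

Indeed, $W$ intersects the span of the eigenvectors with eigenvalues $<t$ only in $0$. For the reversed statement, change signs.

The ingredients of the proof have the following origins:

- Lemma 1 is a generalized Poincaré inequality, and is equivalent to inequality (27) in [4]. Splitting off the mean value is a standard device, used in [4] and, for functions of bounded variation, in [1].
- Step 1 is a min-max form of the augmentation idea in [3]. Taking the constraint residual as the multiplier is familiar from stability proofs for mixed methods, see e.g. [8].
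- Step 3 is the comparison of $\mathcal A_\alpha$ with $\mathcal A_0$ due to Nielsen and Mardal [10].

**Lemma 1** *Assume $\mathcal A\mathbf 1$–$\mathcal A\mathbf 6$. There is $\bar h>0$ such that*

$$
\|v\|\le C\big(\|\nabla v\|+\|Kv\|\big)\quad\text{for all } v\in V_h,\ h\in(0,\bar h).
$$

*Proof* By $\mathcal A\mathbf 5$ and $\mathcal A\mathbf 6$, $K_h1\to\hat K1\ne0$. Hence there are $\bar h,\delta>0$ such that $\|K_hk\|\ge\delta\|k\|$ for all constant functions $k$ and all $h<\bar h$. Let $k$ be the mean value of $v$. The Poincaré inequality gives $\|v-k\|\le C\|\nabla v\|$, and

$$
\delta\|k\|\le\|Kk\|\le\|Kv\|+\|K\|\,\|v-k\|.
$$

Now use $\|v\|\le\|v-k\|+\|k\|$. $\square$

*Remark 1* Any $\bar h$ with $\inf_{h<\bar h}\|K_h1\|>0$ is admissible. This includes every $\bar h$ for which the conclusion of [4, Lemma 1] holds, as one sees by taking $v=1$ there. Thus no meshes are lost.

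*Remark 2* Let $\mu_1,\dots,\mu_{n+2m}$ be the eigenvalues of $\mathcal A_0$, ordered by decreasing modulus. As in [4], let $\tilde c,\tilde C>0$ be any numbers such that

$$
|\mu_i|\le\tilde c\,e^{-\tilde Ci},\qquad i=1,\dots,n+2m. \tag{3}
$$

Such numbers exist for each $h$, because there are finitely many eigenvalues.

**Theorem 1** (Elvetun and Nielsen [4, Theorem 2]) *Assume $\mathcal A\mathbf 1$–$\mathcal A\mathbf 6$, and let $\bar h$ be as in Lemma 1. There are $a,b,c>0$, independent of $h$ and $\alpha$, such that for all $h\in(0,\bar h)$ and $\alpha\in(0,1)$,*

$$
\operatorname{sp}(\mathcal A_\alpha)\subset[-b,-a]\cup[c\alpha,2\alpha]\cup\{\tau_1,\dots,\tau_{N(\alpha)}\}\cup[a,b]. \tag{4}
$$

*Here $\tau_1,\dots,\tau_{N(\alpha)}$ are the eigenvalues in $(2\alpha,a)$. With $\tilde c,\tilde C$ as in (3), we have $N(\alpha)=0$ if $\alpha\ge\tilde c$, and otherwise*

$$
N(\alpha)\le\frac{\ln\tilde c-\ln\alpha}{\tilde C}. \tag{5}
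$$

*Proof* All blocks of $\mathcal A_\alpha$ are bounded, so $\|\mathcal A_\alpha\|\le b$ for some $b\ge2$ independent of $h$ and $\alpha$.

*Step 1.* Consider the subspace of dimension $n+m$ defined by

$$
w=\tilde Au+\tilde Bv .
$$

On it, $u=\tilde A^{-1}(w-\tilde Bv)$, and hence $Kv=Tu-T\tilde A^{-1}w$. These two identities and Lemma 1 give

$$
\|x\|\le C\big(\|v\|+\|w\|\big)\le C\big(\|\nabla v\|+\|Tu\|+\|w\|\big).
$$

Since $\alpha<1$, it follows that

$$
q_\alpha(x)=\alpha\|\nabla v\|^2+\|Tu\|^2+2\|w\|^2\ge c\alpha\|x\|^2
$$

for some $c\in(0,1]$ independent of $h$ and $\alpha$. By (P), at least $n+m$ eigenvalues are $\ge c\alpha$.

*Step 2.* Consider the subspace of dimension $m$ defined by

$$
v=0,\qquad 2\tilde A^*w=-u-T^*Tu .
$$

On it, $\|w\|\le\beta\|u\|$, where $\beta=\frac12\sup_h\|\tilde A^{-1}\|(1+\|T\|^2)$. With $a=1/(1+\beta^2)$,

$$
q_\alpha(x)=\|Tu\|^2+(u,2\tilde A^*w)=-\|u\|^2\le-a\|x\|^2 .
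$$

By (P), at least $m$ eigenvalues are $\le-a$. There are only $n+2m$ eigenvalues, so each of them lies in $[-b,-a]$ or in $[c\alpha,b]$. This proves (4).

*Step 3.* Let $N=N(\alpha)\ge1$. On the span of the eigenvectors belonging to $\tau_1,\dots,\tau_N$,

$$
q_0(x)=q_\alpha(x)-\alpha\|\nabla v\|^2\ge2\alpha\|x\|^2-\alpha\|x\|^2=\alpha\|x\|^2 .
$$

By (P), $\mathcal A_0$ has at least $N$ eigenvalues $\ge\alpha$. Therefore $\alpha\le|\mu_N|\le\tilde c\,e^{-\tilde CN}$, which gives $\alpha<\tilde c$ and (5). $\square$

The bound in [4] is (5) with the right-hand side rounded up. From the theorem, a bound on the number of MINRES iterations is deduced in [4] by reference to [10]. For completeness we include a derivation, using the usual technique for isolated eigenvalues, cf. [2, 10].

**Corollary 1** *Under the assumptions of Theorem 1, let $\epsilon\in(0,1)$. In exact arithmetic, MINRES applied to $\mathcal A_\alpha$ reduces the $X_h$-norm of the residual by the factor $\epsilon$ within*

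$$
C_\epsilon\,(N(\alpha)+1)\ln(1+b/\alpha)
$$

*iterations, where $C_\epsilon$ is independent of $h$ and $\alpha$. For fixed $h$ and $\epsilon$, this is $O([\ln(\alpha^{-1})]^2)$ as $\alpha\to0$.*

*Proof* MINRES minimizes the residual over the Krylov space [11]. It therefore suffices to find a polynomial $p$ of at most this degree with $p(0)=1$ and $|p|\le\epsilon$ on the spectrum. Write $N=N(\alpha)$ and take

$$
p(t)=\Big(1-\frac{t^2}{b^2}\Big)^{l}\Big(1-\frac{t}{2\alpha}\Big)^{k}\prod_{j=1}^{N}\Big(1-\frac t{\tau_j}\Big),
$$

which vanishes at every $\tau_j$. On $[c\alpha,2\alpha]$ all factors lie in $[0,1]$, and $|p|\le e^{-ck/2}$. For $a\le|t|\le b$ we have $|p(t)|\le e^{-la^2/b^2}(1+b/\alpha)^{k+N}$. The choices

$$
k=\Big\lceil\frac2c\ln\frac1\epsilon\Big\rceil,\qquad
l=\Big\lceil\frac{b^2}{a^2}\Big((k+N)\ln\Big(1+\frac b\alpha\Big)+\ln\frac1\epsilon\Big)\Big\rceil
$$

make both bounds at most $\epsilon$. The degree $N+k+2l$ is as claimed, since $\ln(1+b/\alpha)>1$. $\square$

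## 4 An alternative count of the exceptional eigenvalues

Step 2 also applies when $\alpha=0$, so (3) forces $a\le\tilde c\,e^{-\tilde Cm}$. Consequently, one pair $\tilde c,\tilde C$ cannot serve a family of meshes with $m\to\infty$, and for $\alpha\le a$ the right-hand side of (5) is at least $m$.

Two more subspaces give a count that does not have this defect. The first one exposes the reduced Hessian $\alpha Q+K^*K$, whose relation to the inertia of a KKT matrix is classical [6].

**Proposition 1** *Under the assumptions of Theorem 1, and with $a$ as in its proof, $N(\alpha)$ is at most the number $r$ of singular values of $K_h:V_h\to Z_h$ that exceed $\sqrt\alpha$.*

*Proof* We may assume $2\alpha<a$, since otherwise $N(\alpha)=0$. Let $Y\subset V_h$ be spanned by the eigenvectors of $K^*K$ with eigenvalues $\le\alpha$, so that $\dim Y=n-r$. Consider the subspace of dimension $n-r+m$ defined by

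$$
v\in Y,\qquad 2\tilde A^*w=-T^*(Tu+Kv).
$$

On it,

$$
2(\tilde Au+\tilde Bv,w)=(u+\tilde A^{-1}\tilde Bv,\,2\tilde A^*w)=-(Tu-Kv,\,Tu+Kv)=\|Kv\|^2-\|Tu\|^2 .
$$

Hence $q_\alpha(x)=\alpha\|\nabla v\|^2+\|Kv\|^2\le2\alpha\|x\|^2$, and at least $n-r+m$ eigenvalues are $\le2\alpha$.

Next, repeat Step 2 with $v=0$ and $2\tilde A^*w=u-T^*Tu$. This gives $q_\alpha(x)=\|u\|^2\ge a\|x\|^2$, so at least $m$ eigenvalues are $\ge a$. Of the $n+2m$ eigenvalues, at most $r$ remain in $(2\alpha,a)$. $\square$

Suppose, in addition, that the singular values of $K_h$ in decreasing order satisfy $\sigma_i\le c_1e^{-c_2i}$, with $c_1,c_2>0$ independent of $h$. Then

$$
N(\alpha)\le\max\Big\{0,\ \frac{\ln c_1-\frac12\ln\alpha}{c_2}\Big\},
$$

and the $O([\ln(\alpha^{-1})]^2)$ bound of Corollary 1 holds uniformly for $h\in(0,\bar h)$. This decay is an extra hypothesis, and we do not verify it for any particular problem.

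## 5 Conclusions

Under $\mathcal A\mathbf 1$–$\mathcal A\mathbf 6$ and for sufficiently fine meshes, the spectral inclusion of Elvetun and Nielsen follows from the Poincaré inequality and three applications of the min-max principle. Two explicit choices of the Lagrange multiplier give the gap $(-a,c\alpha)$ in the spectrum, and a comparison with $\mathcal A_0$ counts the exceptional eigenvalues. No compactness argument, inf-sup theory or general saddle point estimate is needed. Two further choices of the multiplier bound the number of exceptional eigenvalues in terms of the singular values of the discrete forward operator.
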